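# Analysis of Single-Sample Information Geometric Optimization on Changing Star-Convex Objectives with a Common Zero

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze a variant of Gaussian information geometric optimization (IGO) when an adaptive adversary replaces the objective after every evaluation. The objectives are nonnegative, Lipschitz on a ball, and star-convex (for example, convex) about a common zero that lies in a known ball of $\mathbb R^d$. The algorithm uses one sample per iteration and a logarithmic utility, and is tuned to an accuracy $\varepsilon$ and a budget $T$. We prove that, with high probability, at most $d^3\ln^3(4d/\varepsilon)\,\mathrm{polylog}(dT)$ of the $T$ observed values exceed $\varepsilon$. Regret bounds give only counts that are polynomial in $1/\varepsilon$. For $d\ge3$ we show that no algorithm can lower the exponent of $\ln(1/\varepsilon)$, so the best attainable accuracy in a fixed dimension is $\exp(-T^{1/3+o(1)})$. If the objectives are convex and stay within a known factor of one fixed function, logarithmically many additional samples per iteration restore geometric convergence, up to logarithmic factors in the rate. Apart from logarithms, our upper and lower bounds differ by a factor $d$.

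## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**; **Online learning theory**;

## KEYWORDS

Information Geometric Optimization, Single Sample, Changing Objectives, Multiplicative Noise, Lower Bound

## 1 INTRODUCTION

Information geometric optimization (IGO) [12] turns a parametric family of probability distributions into a black-box search algorithm. Each sampled point receives a utility computed from its objective value. The parameters then move along a Monte Carlo estimate of the natural gradient of the expected utility. Gaussian families lead to algorithms closely related to the covariance matrix adaptation evolution strategy.

We ask how fast such an algorithm can be when it does not know the scale of the next objective value. The question comes from the finite-sample analysis of Uchida, Shirakawa, and Akimoto [13], who studied the expected dynamics of isotropic IGO with the utility $-f$ on the sphere function. They found that geometric convergence requires a stable ratio between the squared distance to the optimum and the variance. They also found that, at the largest admissible learning rates, one sample per iteration is optimal. A single-sample algorithm never compares two values of the same function, so it might work even if no function is evaluated twice. This is the situation when each evaluation returns the loss on a new example and one parameter fits all examples. However, the learning rates in [13] are divided by the curvature and the variance, which presupposes the scale of the values. If the objective changes, this scale is unknown, and one value cannot separate it from the quality of the sample.

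Existing analyses do not cover this situation. The finite-sample analysis was extended to convex quadratic functions in [14]. Recent results treat discrete-time IGO with a full covariance matrix on quadratic functions [8] and the linear convergence of evolution strategies to local minima [6]. Multiplicative noise on the sphere was studied for an evolution strategy whose step size is proportional to the distance to the optimum [7]. Each of these works has one underlying function.

Other methodologies allow changing functions or give logarithmic dependence on the accuracy, but not both from single values. If subgradients are observed, cutting-plane methods [11] incur $O(d\ln(1/\varepsilon))$ values above $\varepsilon$ on Lipschitz convex functions with a common zero. Lee and Valiant [10] minimize a star-convex function from its values at a cost polylogarithmic in $1/\varepsilon$, but they evaluate the same function many times for each cut. Bandit convex optimization [3, 4] allows a new function at each evaluation, and regret $\tilde O(d^{3/2}\sqrt T)$ is now known [1]. This bounds the number of values above $\varepsilon$ by $\tilde O(d^{3/2}\sqrt T/\varepsilon)$. Even a constant regret bound would imply only $O(1/\varepsilon)$.

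In this paper, we determine the dependence on $\varepsilon$. We assume nonnegative objectives that are Lipschitz on a ball and star-convex about a common zero (Assumption 2.1). The algorithm is Gaussian IGO with a corrected mean step and two safeguards on the covariance, and it is given $\varepsilon$ and $T$. Omitting constants and powers of $\ln(dT/\delta)$, where $\delta$ is the failure probability, we prove the following.

- At most $d^3\ln^3(1/\varepsilon)$ values exceed $\varepsilon$ (Theorem 4.1). To our knowledge, no bound polylogarithmic in $1/\varepsilon$ was available in this setting, even for convex objectives.
- If the objectives are convex and within a known factor $e^s$, $s\ge1$, of a fixed function, logarithmically many additional samples per iteration give the count $d^3s^2(s+\ln(1/\varepsilon))$ (Theorem 4.3).
- For $d\ge3$ and small $\varepsilon$, every algorithm needs $d^2\ln^3(1/\varepsilon)$ evaluations in the first setting, and $d^2s^2\ln(1/\varepsilon)$ in the second, to reach the accuracy even once (Theorem 5.1).

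Two ingredients come from earlier work. Lee and Valiant [10] smooth a truncated logarithm of a star-convex function by a Gaussian, and obtain cuts from its derivatives in the mean and the width. Gaussian online Newton methods [4, 9] make similar updates of the mean and the precision, and control the Mahalanobis distance to the optimum by induction; see [15] for their exponential-weights form. Their analysis needs convex losses, and the logarithm destroys convexity. We replace that part by an exact identity that needs only monotonicity along rays. We also add a rescaling rule that keeps the ratio of [13] below a bound independent of $\varepsilon$.

Section 2 defines the problem and the algorithm. Section 3 proves the stability of the ratio, and Section 4 derives the upper bounds. Section 5 gives the lower bound. Sections 6 and 7 contain a discussion and the conclusion.

## 2 INFORMATION GEOMETRIC OPTIMIZATION

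For a family of densities $p_\theta$ and a utility $u$, single-sample IGO draws $x\sim p_\theta$ and adds a multiple of $u(x)\tilde\nabla\ln p_\theta(x)$ to $\theta$, where $\tilde\nabla$ is the natural gradient. We parametrize $\mathcal N(m,\Sigma)$ by its mean and precision. For $x=m+\Sigma^{1/2}z$ and $S=zz^{\mathrm T}-\mathrm I$,

$$\tilde\nabla_m\ln p_\theta(x)=x-m,\qquad \tilde\nabla_{\Sigma^{-1}}\ln p_\theta(x)=-\Sigma^{-1/2}S\,\Sigma^{-1/2}. \tag{1}$$

At its $j$-th evaluation, the algorithm chooses $x_j\in\mathbb R^d$ and observes only $f_j(x_j)$. The function $f_j$ may depend on external randomness and on the whole past, including the state of the algorithm. It may not depend on the fresh random numbers that generate $x_j$.

**Assumption 2.1.** *There is a fixed point $x^*$ with $\|x^*\|\le1/2$ such that every $f_j:\mathbb R^d\to[0,\infty)$ is a Borel function, is 1-Lipschitz on $B=\{x:\|x\|\le4\sqrt d\}$, and satisfies*

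$$f_j(x^*+\tau(x-x^*))\le\tau f_j(x)\qquad(x\in\mathbb R^d,\ 0\le\tau\le1). \tag{2}$$

Every convex function that vanishes at $x^*$ satisfies (2). Other known radii and Lipschitz constants are handled by rescaling, and they enter our bounds only logarithmically. Condition (2) gives $f_j(x^*)=0$ and, wherever $f_j$ is differentiable,

$$\langle\nabla f_j(x),x-x^*\rangle\ge f_j(x). \tag{3}$$

Moreover, a level set $\{f_j=a\}$ with $a>0$ meets each ray from $x^*$ at most once, so it has measure zero.

The inputs are a budget $T$, an accuracy $\varepsilon\in(0,1]$, a failure probability $\delta\in(0,1)$, and a window width $h\ge1$. We set

$$L=\ln\frac{4\sqrt d}{\varepsilon},\quad \ell=8+\ln\frac{dT}{\delta},\quad W=8d\ell,\quad \lambda=\frac1{4W},\quad \eta=\frac{10^{-8}}{h\ell W^2}. \tag{4}$$

The sampling distribution is $\mathcal N(m,\lambda C)$, with $m=0$ and $C=\mathrm I$ initially. Iterations are grouped into *phases*. At any moment, $D$ denotes the value of $\ln\det C$ at the start of the current phase minus its present value. Iteration $t$ consists of four steps.

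**Step 1 (sampling).** Choose a level $a_t\ge\varepsilon$, by a rule given in Section 4. Draw $z\sim\mathcal N(0,\mathrm I)$ and evaluate $x=m+\sqrt\lambda\,C^{1/2}z$. Let $g_t$ be the objective used for this evaluation. The utility is $-U_t(x)$, where

$$U_t(x)=\min\Big\{1,\ \frac1h\ln\max\Big\{1,\frac{g_t(x)}{a_t}\Big\}\Big\}. \tag{5}$$

**Step 2 (natural gradient).** With $k=\eta U_t(x)$ and $\kappa=1+\lambda(d+1-\|z\|^2)$, set

$$m\leftarrow m-\frac k\lambda\cdot\frac{\kappa}{1+2k(\|z\|^2-1)}\,(x-m),\qquad C^{-1}\leftarrow C^{-1/2}(\mathrm I+2kS)\,C^{-1/2}. \tag{6}$$

**Step 3 (cap).** In an orthonormal eigenbasis of $C$, let $c_i$ be the eigenvalues and $m_i$ the coordinates of $m$. Whenever $c_i>1$, replace $(m_i,c_i)$ by $(m_i/c_i,1)$.

**Step 4 (rescaling).** If $|D|\ge d/2$, multiply $C$ by $1.05+D/d$ and start a new phase.

By (1), Step 2 is the IGO update with learning rate $2\eta$ for the precision and $\eta/\lambda$ for the mean, except for the second fraction in the mean step. Since $\mathrm I+2kS\succeq(1-2\eta)\mathrm I$, Step 2 keeps $C$ positive definite and lowers $D$ by at most $d/100$. Step 3 does not lower $D$. The factor in Step 4 therefore always exceeds $1/2$, and the algorithm is well defined.

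## 3 STABILITY OF THE RATIO

Assumption 2.1 is in force throughout this section. For $y\in\mathbb R^d$, define the ratio and the potential

$$R(y)=(y-m)^{\mathrm T}C^{-1}(y-m),\qquad V(y)=R(y)+\ln\det C. \tag{7}$$

Up to the factor $\lambda$, $R(x^*)$ is the full-covariance version of the ratio studied in [13]. We follow it at the $2d$ test points

$$Y=\{x^*\pm(\varepsilon/2)e_i:1\le i\le d\},$$

where $e_i$ are the standard basis vectors. These points have norm at most 1. An iteration is called *regular* if, at its start, $\|C\|\le3$ in the operator norm and $R(y)\le2d$ for all $y\in Y$. In that case $R(x^*)\le2d$ as well, because $R$ is convex.

Let $\mathbb E_t$ and $\mathbb P_t$ be conditional on everything before iteration $t$. Under them, $a_t$ and $g_t$ may still be random, but $z$ is independent of both. We define

$$q_t=\mathbb P_t\big(g_t(x)>a_t\big),\quad p_t=\mathbb P_t\big(a_t<g_t(x)<e^ha_t\big),\quad \sigma_t=\mathbb E_t\big[U_t(x)(\|z\|^2-d)\big]. \tag{8}$$

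### 3.1 Analysis of a Single Update

For $v=C^{-1/2}(y-m)$, the first-order change of the potential is described by

$$Q(z,v)=\frac{\kappa\langle z,v\rangle}{\sqrt\lambda}+\langle z,v\rangle^2-\|v\|^2-(\|z\|^2-d). \tag{9}$$

**Lemma 3.1.** *If $\|z\|^2\le W$, the changes caused by Step 2 satisfy*

$$\Delta V(y)\le2kQ(z,v)+17k^2W^2,\qquad \Delta\ln\det C\le-2k(\|z\|^2-d)+17k^2W^2. \tag{10}$$

*Step 3 increases neither $\ln\det C$ nor $V(y)$ for any $y$ with $\|y\|\le1$.*

*Proof.* Put $M=\mathrm I+2kS$. In the coordinates $v$, the new precision is $M$ and the new mean is $-k\kappa M^{-1}z/\sqrt\lambda$. Hence

$$\Delta R(y)=2k\,v^{\mathrm T}Sv+\frac{2k\kappa\langle z,v\rangle}{\sqrt\lambda}+\frac{k^2\kappa^2}{\lambda}z^{\mathrm T}M^{-1}z.$$

Since $|\kappa|\le5/4$ and $M^{-1}\preceq2\mathrm I$, the last term is at most $12.5k^2W^2$. Next, apply $-\ln(1+r)\le-r+r^2$, valid for $r\ge-1/2$, to the eigenvalues of $2kS$. This gives

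$$\Delta\ln\det C=-\ln\det M\le-2k(\|z\|^2-d)+4k^2(W^2+d).$$

Both inequalities in (10) follow because $4d\le W^2/2$.

Step 3 clearly does not increase $\ln\det C$. Each modified coordinate decreases $V(y)$ by

$$\frac{(y_i-m_i)^2}{c_i}+\ln c_i-\Big(y_i-\frac{m_i}{c_i}\Big)^2=\ln c_i-\Big(1-\frac1{c_i}\Big)y_i^2+\Big(\frac1{c_i}-\frac1{c_i^2}\Big)m_i^2.$$

This is nonnegative, since $y_i^2\le1$, $c_i>1$, and $\ln c_i\ge1-1/c_i$. □

### 3.2 Expected Progress of the Monte Carlo Estimate

The central observation is that $Q$, multiplied by the standard Gaussian density $\varphi$, is the divergence of a field directed along the rays from $y$. Let $w(z)=1+\sqrt\lambda\langle z,v\rangle$. Then

$$\begin{aligned}\frac{\operatorname{div}_z\big[\varphi(z)\,w(z)\,(z-v/\sqrt\lambda)\big]}{\varphi(z)}&=w(z)\Big(d-\|z\|^2+\frac{\langle z,v\rangle}{\sqrt\lambda}\Big)+\sqrt\lambda\langle z,v\rangle-\|v\|^2\\&=Q(z,v).\end{aligned} \tag{11}$$

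The factor $\kappa$ in (6) is chosen to make this identity exact. The weight $w$ is positive on typical samples. Thus the expected progress depends on the radial derivative of $U_t$ and not on its curvature.

**Lemma 3.2.** *Let iteration $t$ be regular and let $y\in Y$. There are a set $G\subset\mathbb R^d$ and a function $\tilde Q$ of $z$, determined by $m$, $C$, and $y$, with the following properties. We have $\mathbb P_t(z\notin G)\le3e^{-\ell}$ and $|\tilde Q|\le6W$. On $G$ we have $\|z\|^2\le W$ and $\tilde Q(z)=Q(z,v)$. Finally,*

$$\mathbb E_t\big[U_t(x)\tilde Q(z)\big]\le-\frac{p_t-3e^{-\ell}}{4h}. \tag{12}$$

*Proof.* Let

$$G=\big\{z:\ |\langle z,v\rangle|\le\sqrt{2\ell}\,\|v\|,\ \ \|z\|\le\sqrt d+\sqrt{2\ell}\big\}.$$

By the standard Gaussian tail bounds, the two conditions fail with probability at most $2e^{-\ell}$ and $e^{-\ell}$, respectively.

Put $\chi(z)=\max\{0,1-\operatorname{dist}(z,G)\}$. We have $\|v\|^2\le2d$ and $\sqrt{2\ell}+1\le2\sqrt\ell$. On the support of $\chi$, it follows that

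$$\langle z,v\rangle^2\le W,\qquad\|z\|^2\le W,\qquad\tfrac12\le w(z)\le\tfrac32.$$

Furthermore, whenever $\|z\|^2\le W$,

$$\|x-x^*\|\le\sqrt3\,\big(\sqrt{2d}+\tfrac12\big)\le3.4\sqrt d, \tag{13}$$

so $x$ lies in the interior of $B$.

Define

$$\tilde Q=\chi Q+w\,\langle\nabla\chi,\ z-v/\sqrt\lambda\rangle,$$

where $\nabla\chi$ is taken to be zero on $G$ and wherever it is undefined. By (9), the first term is at most $4.5W$ in absolute value. The second is at most $\frac32(\sqrt W+2\sqrt{2dW})\le W$ in absolute value.

By (11), $\varphi\tilde Q$ equals almost everywhere the divergence of the compactly supported Lipschitz field $\varphi\chi w\,(z-v/\sqrt\lambda)$. Condition on $g_t$ and $a_t$. The function $U_t$ is Lipschitz on $B$, and $x-y=\sqrt\lambda\,C^{1/2}(z-v/\sqrt\lambda)$. Integration by parts therefore yields

$$\mathbb E_z\big[U_t(x)\tilde Q(z)\big]=-\mathbb E_z\big[\chi(z)\,w(z)\,\langle\nabla U_t(x),x-y\rangle\big]. \tag{14}$$

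In $B$, the gradient of $U_t$ vanishes almost everywhere outside the window $\{a_t<g_t<e^ha_t\}$. Almost everywhere inside the window, (3) and $\|\nabla g_t\|\le1$ give

$$\langle\nabla U_t(x),x-y\rangle\ge\frac{g_t(x)-\varepsilon/2}{h\,g_t(x)}\ge\frac1{2h}.$$

Since $\chi w\ge0$ everywhere and $\chi w\ge1/2$ on $G$, averaging (14) over $g_t$ and $a_t$ proves (12). □

### 3.3 Analysis of the Long-Term Behavior

The following theorem passes from one step to the whole run. Its hypothesis says that nonzero updates come, on average, with a radial signal $p_t$ or a contraction $\sigma_t$ of the covariance.

**Theorem 3.3.** *Consider a run of at most $T$ iterations. Suppose that, for some constant $b\in[0,1/4]$, every regular iteration satisfies*

$$p_t+b\,\sigma_t\ge\frac{q_t}{20}-e^{-\ell}. \tag{15}$$

*Then, with probability at least $1-\delta/2$, all iterations are regular and*

$$\sum_tq_t\le\frac{2210\,dhL}{\eta}=O(d^3\ell^3h^2L). \tag{16}$$

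*Proof.* We first control the fluctuations, then argue by induction over the iterations, and finally count the phases.

*Fluctuations.* At a regular iteration define, for $y\in Y$,

$$\xi_t(y)=2k\tilde Q(z)+17k^2W^2,\qquad \xi_t^0=-2k(\|z\|^2-d)\mathbf 1\{\|z\|^2\le W\}+17k^2W^2.$$

At other iterations set these $2d+1$ variables to zero. Each is at most $13kW$ in absolute value, and $\mathbb E_t[k^2]\le\eta^2q_t$. The inequality $r\mathbf 1\{r>W\}\le3e^{r/4-W/8}$ gives

$$\mathbb E\big[\|z\|^2\mathbf 1\{\|z\|^2>W\}\big]\le3\cdot2^{d/2}e^{-d\ell}\le5e^{-\ell}.$$

Together with Lemma 3.2, this shows that at regular iterations

$$\begin{aligned}\mathbb E_t[\xi_t(y)]&\le-\frac{\eta p_t}{2h}+17\eta^2W^2q_t+10\eta e^{-\ell},\\ \mathbb E_t[\xi_t^0]&\le-2\eta\sigma_t+17\eta^2W^2q_t+10\eta e^{-\ell}.\end{aligned} \tag{17}$$

Let $\mu=100\ell/d$, and let $\xi_t$ be any of the $2d+1$ sequences. Since $\mu|\xi_t|\le1$,

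$$\mathbb E_t[e^{\mu\xi_t}]\le\exp\big(\mu\mathbb E_t[\xi_t]+\mu^2\mathbb E_t[\xi_t^2]\big).$$

Apply the maximal inequality for nonnegative supermartingales to each sequence and each starting time. Outside an event of probability at most $3dTe^{-\ell}$, every interval $I$ of iterations satisfies

$$\sum_{t\in I}\xi_t\le\sum_{t\in I}\big(\mathbb E_t[\xi_t]+\mu\mathbb E_t[\xi_t^2]\big)+\frac d{100}. \tag{18}$$

Outside a further event of probability at most $6dTe^{-\ell}$, we have $z\in G$ at every regular iteration and for every $y\in Y$. Since $9dTe^{-\ell}\le\delta/2$, we assume both properties from now on.

For an interval $I$ of regular iterations, write

$$P=\frac\eta h\sum_{t\in I}p_t,\qquad N=\frac\eta h\sum_{t\in I}q_t,\qquad Z=\eta\sum_{t\in I}\sigma_t,\qquad\nu=2\cdot10^{-4}.$$

By (4), we have $(17+169\mu)\eta^2W^2\le\nu\eta/h$ and $10\eta Te^{-\ell}\le d/100$. Thus (17) and (18) give

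$$\sum_{t\in I}\xi_t(y)\le-\frac P2+\nu N+\frac d{50},\qquad\sum_{t\in I}\xi_t^0\le-2Z+\nu N+\frac d{50}. \tag{19}$$

*Induction.* We claim that every iteration is regular and that every phase starts with $R(y)\le d$ for all $y\in Y$. The initial state has both properties. Suppose that the claim holds up to the start of iteration $t$. Let $I$ consist of the iterations of the current phase up to and including $t$.

Consider the state just after Step 2 of iteration $t$. That step changed $D$ by $\ln\det(\mathrm I+2kS)\in[-d/100,\,2\eta W]$, so $|D|\le0.51d$. Lemma 3.1 and (19) yield

$$R(y)-D\le d-\frac P2+\nu N+\frac d{50},\qquad -D\le-2Z+\nu N+\frac d{50}. \tag{20}$$

As $R(y)\ge0$, we obtain $P\le3.06d+2\nu N$ and $Z\le(0.53d+\nu N)/2$. Summing (15) and using $0\le b/h\le1/4$ gives

$$\frac N{20}\le P+\frac bhZ+\frac d{100}\le3.2d+3\nu N.$$

Consequently,

$$N\le65d. \tag{21}$$

Substituting (21) into (20) gives $R(y)\le1.05d+D$. By Lemma 3.1, this inequality also holds after Step 3, at which point $\|C\|\le1$.

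If the phase continues, then $D<d/2$, and the next iteration is regular. If the phase ends, Step 4 divides $R(y)$ by $1.05+D/d$, so the new phase starts with $R(y)\le d$. Before Step 3 we had $\|C\|\le3/(1-2\eta)\le3.01$. Hence $D\le0.51d+d\ln3.01\le1.62d$ in Step 4, and the new phase starts with $\|C\|\le2.67$. This proves the claim, and (21) holds for every phase.

*Number of phases.* Including its final rescaling, a completed phase decreases $\ln\det C$ by $d\,(r-\ln(1.05+r))$, where $r=D/d$ and $|r|\ge1/2$. The function $r-\ln(1.05+r)$ is convex, is minimal at $r=-0.05$, and exceeds $0.06$ at $r=\pm1/2$. The decrease is therefore at least $0.06d$.

At the start of a phase, the bounds $R(x^*\pm(\varepsilon/2)e_i)\le d$ and the triangle inequality give $\varepsilon^2(C^{-1})_{ii}\le4d$. By Hadamard's inequality, $\ln\det C\ge-d\ln(4d/\varepsilon^2)$. Since $\ln\det C=0$ initially, the number of phases is at most

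$$1+\frac{\ln(4d/\varepsilon^2)}{0.06}\le34L.$$

Multiplying by (21) proves (16). □

## 4 CONVERGENCE ANALYSIS

We now give two rules for the level $a_t$ and verify (15) for each. Below, $c$ and $c'$ denote positive absolute constants. We use the following standard fact: for adapted events $A_1,\dots,A_T$, with probability at least $1-e^{-\ell}\ge1-\delta/2$,

$$\sum_j\mathbf 1_{A_j}\le2\sum_j\mathbb P(A_j\mid\text{past})+\ell. \tag{22}$$

It follows from the conditional form of $\mathbb E[e^{\mathbf 1_A}]\le e^{2\mathbb P(A)}$ and Markov's inequality.

### 4.1 Analysis Under Arbitrary Changes

When nothing is known about the scale, the window covers all relevant values.

**Theorem 4.1.** *Under Assumption 2.1, run the algorithm for $T$ iterations with $a_t=\varepsilon$ and $h=L$, using one evaluation per iteration. With probability at least $1-\delta$,*

$$\#\{j\le T:f_j(x_j)>\varepsilon\}\le c\,d^3\ell^3\ln^3\frac{4\sqrt d}{\varepsilon}. \tag{23}$$

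*Proof.* The upper end of the window is $e^h\varepsilon=4\sqrt d$. At a regular iteration, (13) shows that $g_t(x)<4\sqrt d$ whenever $\|z\|^2\le W$. The latter condition fails with probability at most $e^{-\ell}$. Thus $p_t\ge q_t-e^{-\ell}$, and (15) holds with $b=0$. Since $q_t$ is the conditional probability that the $t$-th value exceeds $\varepsilon$, the result follows from (16) and (22). □

To read (23) as a rate, choose $\varepsilon$ so that its right-hand side equals $T/100$. Then, with probability at least $1-\delta$, at least 99% of the observed values are at most

$$4\sqrt d\,\exp\Big(-\frac{c'\,T^{1/3}}{d\,\ell}\Big), \tag{24}$$

provided that this number is at most 1.

### 4.2 Analysis Under Bounded Changes of Scale

If the objectives are comparable to each other, a few preliminary samples can locate a much narrower window. The probability $p_t$ of this window may be small, because a convex function can vary over many orders of magnitude under one Gaussian. The next lemma shows that the covariance contracts in that case.

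Let $\gamma$ be the standard Gaussian measure and $\Phi$ the standard normal distribution function. We use Borell's form of the Ehrhard inequality [2]. For Borel sets $A_1,A_2$ with measures in $(0,1)$, and $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2\ge1$ and $|\alpha_1-\alpha_2|\le1$,

$$\Phi^{-1}(\gamma(\alpha_1A_1+\alpha_2A_2))\ge\alpha_1\Phi^{-1}(\gamma(A_1))+\alpha_2\Phi^{-1}(\gamma(A_2)). \tag{25}$$

**Lemma 4.2.** *Let $K\subset\mathbb R^d$ be closed and convex, and let $r=1-\gamma(K)$. For $z\sim\mathcal N(0,\mathrm I)$, the quantity $\mathbb E[\mathbf 1\{z\notin K\}(\|z\|^2-d)]$ is at least $-1/4$. If $r\le3/8$, it is at least $r/5$.*

*Proof.* The quantity is zero if $r\in\{0,1\}$. Otherwise let $\alpha=\Phi^{-1}(1-r)$. Taking $A_1=A_2=K$ and $\alpha_1=\alpha_2=\tau/2$ in (25) gives $\gamma(\tau K)\ge\Phi(\tau\alpha)$ for $\tau\ge1$, with equality at $\tau=1$. Differentiating $\gamma(\tau K)=\int_K\tau^d\varphi(\tau z)\,dz$ at $\tau=1$, we obtain

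$$\mathbb E[\mathbf 1\{z\notin K\}(\|z\|^2-d)]=\mathbb E[\mathbf 1\{z\in K\}(d-\|z\|^2)]\ge\alpha\Phi'(\alpha).$$

The right-hand side is at least $-\Phi'(1)>-1/4$. If $r\le3/8$, then $\alpha\ge0.3$ and $r\le e^{-\alpha^2/2}/2$. Hence $\alpha\Phi'(\alpha)\ge0.3\sqrt{2/\pi}\,r\ge r/5$. □

**Theorem 4.3.** *In addition to Assumption 2.1, suppose that every $f_j$ is convex. Suppose also that, for a known $s\ge1$ and a fixed unknown convex function $f$,*

$$e^{-s}f\le f_j\le f\qquad\text{for all }j. \tag{26}$$

*Run the algorithm with $h=2s$ and with $e^{-s}\varepsilon$ in place of $\varepsilon$. Begin each iteration by evaluating $n=\lceil4\ell\rceil$ independent preliminary samples from $\mathcal N(m,\lambda C)$. Set $a_t=e^{-s}\max\{\varepsilon,\bar f_t\}$, where $\bar f_t$ is the largest of their observed values. Then, counting all evaluations, with probability at least $1-\delta$,*

$$\#\{j\le T:f(x_j)>\varepsilon\}\le c\,d^3\ell^5s^2\Big(s+\ln\frac{4\sqrt d}\varepsilon\Big). \tag{27}$$

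*Proof.* If the budget ends within an iteration, complete that iteration for the analysis by repeating $f_T$.

Let $F$ be the largest value of the fixed function $f$ at the preliminary samples of iteration $t$. By (26), $e^{-s}F\le\bar f_t\le F$, and so $e^ha_t\ge F$. Call the preliminary samples *adequate* if, given them, a new sample satisfies $f(x)>F$ with probability at most $1/4$. They fail to be adequate only if all $n$ of their $f$-values lie strictly below the lowest $3/4$-quantile of $f(x)$. This has probability at most $(3/4)^n\le e^{-\ell}$.

Let $p',q',\sigma'$ be the quantities in (8), conditioned in addition on the preliminary samples and on $g_t$. We have

$$U_t(x)=\frac1h\int_0^h\mathbf 1\{g_t(x)>e^\tau a_t\}\,d\tau.$$

Each event in the integrand is the complement of a closed convex set of vectors $z$, and its probability lies in $[q'-p',q']$. We apply Lemma 4.2 in three cases.

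- If $q'\le3/8$, then $\sigma'\ge(q'-p')/5$, so $p'+\sigma'/4\ge q'/20$.
- If $q'>3/8$ and the preliminary samples are adequate, then $q'-p'\le1/4$. Here we use $g_t\le f$, $e^ha_t\ge F$, and the fact that positive level sets of $g_t$ are null. Thus $p'+\sigma'/4\ge1/8-1/16\ge q'/20$.
- In the remaining case, $p'+\sigma'/4\ge-1/16\ge q'/20-1$.

The last case has probability at most $e^{-\ell}$. Averaging proves (15) with $b=1/4$. By Theorem 3.3, with probability at least $1-\delta/2$,

$$\sum_tq_t=O\big(d^3\ell^3s^2(s+L)\big),\qquad L=\ln(4\sqrt d/\varepsilon).$$

It remains to compare $q_t$ with $r_t=\mathbb P_t(f(x)>\varepsilon)$. If $f(x)\ge F$ and $f(x)>\varepsilon$, then $g_t(x)\ge e^{-s}f(x)\ge a_t$, and $g_t(x)=a_t$ has probability zero. The $n+1$ samples of the iteration are exchangeable, and the largest of their $f$-values exceeds $\varepsilon$ with probability at least $r_t$. Hence $q_t\ge r_t/(n+1)$.

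Each evaluation in iteration $t$ satisfies $f(x_j)>\varepsilon$ with conditional probability $r_t$. The sum of these probabilities over all evaluations is at most $(n+1)^2\sum_tq_t$. Now (22) gives (27). □

Choosing $\varepsilon$ as before, with probability at least $1-\delta$, at least 99% of the evaluated points satisfy

$$f(x_j)\le4\sqrt d\,\exp\Big(s-\frac{c'\,T}{d^3s^2\ell^5}\Big), \tag{28}$$

provided that the right-hand side is at most 1. This is geometric convergence up to the factor $\ell^5$. It requires neither smoothness nor strong convexity, and the rate involves no condition number.

Theorem 4.3 also covers multiplicative noise without moment assumptions. Let $f$ be convex and satisfy Assumption 2.1. Suppose that each observation is $f(x)$ times an independent copy of a positive variable $\zeta$ with $\mathbb P(|\ln\zeta|\le s/2)\ge3/4$. Replace each evaluation by $e^{-s/2}$ times the median of $2n+1$ repetitions. By Hoeffding's inequality, each resulting noise factor lies in $[e^{-s},1]$ except with probability at most $e^{-\ell}$. Coupling with the factors clipped to this interval shows that (27) holds for the first $T$ sampled points with probability at least $1-2\delta$.

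## 5 LOWER BOUND

The loss of geometric convergence in (24) is shared by all algorithms. It already occurs for multiples of the distance to the optimum. The proof tracks Fisher information as in the van Trees inequality [5]. It also uses Hardy's inequality: for $d\ge3$, every $x\in\mathbb R^d$, and every compactly supported Lipschitz function $\psi$,

$$\int\frac{\psi(y)^2}{\|y-x\|^2}\,dy\le\frac4{(d-2)^2}\int\|\nabla\psi(y)\|^2\,dy. \tag{29}$$

**Theorem 5.1.** *Let $d\ge3$, $T\ge1$, and $s>0$. For every randomized algorithm there are $x^*$ with $\|x^*\|\le1/2$ and numbers $s_1,\dots,s_T\in[0,s]$ with the following property. On the objectives $f_j(x)=e^{-s_j}\|x-x^*\|$, with probability at least $1/2$,*

$$\min_{j\le T}\|x_j-x^*\|>\frac1{\sqrt{720T}}\exp\Big(-\frac{180\,T}{d^2s^2}\Big). \tag{30}$$

*In particular, for $s=(360T/d^2)^{1/3}$, with probability at least $1/2$,*

$$\min_{j\le T}f_j(x_j)>\frac1{\sqrt{720T}}\exp\big(-11\,(T/d^2)^{1/3}\big). \tag{31}$$

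*Proof.* By averaging, it suffices to give one distribution of instances on which (30) holds with probability at least $1/2$ for every deterministic algorithm.

For $a>0$, let $\omega_a(r)=\sqrt{2/a}\,\sin(\pi r/a)$ on $[0,a]$, and let $\omega_a=0$ elsewhere. This function is Lipschitz, and

$$\int\omega_a^2=1,\qquad\int\omega_a\omega_a'=0,\qquad\int(\omega_a')^2=\frac{\pi^2}{a^2}. \tag{32}$$

Draw the $s_j$ independently with density $\omega_s^2$. Independently, draw $x^*$ with density $\psi_0^2$, where

$$\psi_0(y)=\prod_{i=1}^d\omega_{1/\sqrt d}\Big(y_i+\frac1{2\sqrt d}\Big).$$

Then $\|x^*\|\le1/2$ and $\int\|\nabla\psi_0\|^2=\pi^2d^2$.

Let $o_j=\ln f_j(x_j)$. The point $x_j$ is a function of $o_1,\dots,o_{j-1}$. By induction, $x_j\ne x^*$ almost surely, and $(x^*,o_1,\dots,o_j)$ has density $\psi_j^2$, where

$$\psi_j(y,o_1,\dots,o_j)=\psi_{j-1}(y,o_1,\dots,o_{j-1})\;\omega_s\big(\ln\|y-x_j\|-o_j\big).$$

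For fixed observations, the last factor vanishes near $y=x_j$. Hence $\psi_j$ is Lipschitz and compactly supported in $y$.

Let $J_j$ be the integral of $\|\nabla_y\psi_j\|^2$ over all variables. Apply the product rule and integrate over $o_j$ first. The cross term vanishes by (32), and we obtain

$$J_j=J_{j-1}+\frac{\pi^2}{s^2}\,\mathbb E\|x_j-x^*\|^{-2}. \tag{33}$$

Next, apply (29) to $\psi_{j-1}$ with center $x_j$, for fixed $o_1,\dots,o_{j-1}$, and integrate over these observations. Since $d-2\ge d/3$,

$$\mathbb E\|x_j-x^*\|^{-2}\le\frac{36}{d^2}J_{j-1}. \tag{34}$$

Combining (33) and (34) with $J_0=\pi^2d^2$ and $\pi^2<10$ gives

$$\mathbb E\|x_j-x^*\|^{-2}\le360\exp\Big(\frac{360\,T}{d^2s^2}\Big)\qquad(j\le T).$$

Markov's inequality and a union bound over $j$ prove (30).

Finally, $f_j(x_j)\ge e^{-s}\|x_j-x^*\|$. For the stated choice of $s$, we have $s+180T/(d^2s^2)=3s/2\le11(T/d^2)^{1/3}$, which proves (31). □

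These objectives are convex, satisfy Assumption 2.1, and satisfy (26) with $f(x)=\|x-x^*\|$. Thus (30) shows that the dependence on $T/s^2$ in (28) is optimal up to logarithmic factors.

For arbitrary changes, fix $d\ge3$ and $\delta$, and take $T=\lfloor d^2(\ln(1/\varepsilon)/22)^3\rfloor$. For small $\varepsilon$ we have $720T\le1/\varepsilon$. By (31), all $T$ values then exceed $\varepsilon$ with probability at least $1/2$. Since $\ell=O(\ln\ln(1/\varepsilon))$ for this budget, the exponent of $\ln(1/\varepsilon)$ in (23) cannot be lowered. Likewise, (24) and (31) identify the best attainable accuracy as $\exp(-T^{1/3+o(1)})$.

## 6 FURTHER DISCUSSION

The exponent three has a direct interpretation. On the logarithmic scale, halving the distance to the optimum produces a signal of order one. An unknown factor in $[e^{-s},1]$ acts as noise of size $s$. Each halving therefore costs about $s^2$ evaluations, and about $\ln(1/\varepsilon)$ halvings are needed. An unrestricted adversary can take $s$ of order $\ln(1/\varepsilon)$ while keeping the values above $\varepsilon$. Knowledge of the scale, which the learning rates of [13] build in, is thus worth a factor $\ln^2(1/\varepsilon)$ on changing objectives.

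Step 4 enforces the agreement of rates that [13] identified as necessary. The natural gradient controls only the sum $R+\ln\det C$, so a fast decrease of the covariance may be offset by a growing ratio. The rescaling gives back part of that decrease and restores $R\le d$. The strict concavity of the logarithm leaves a net gain in volume in every phase, whether the covariance grew or shrank during it.

Several limitations remain. The common optimal value must be known, and the algorithm is tuned to $\varepsilon$ and $T$, and also to $s$ in Theorem 4.3. The factors $\ell$ prevent us from concluding exact geometric convergence over an infinite run. The lower bound needs $d\ge3$ and is proportional to $d^2$, which is also the scale found for the sphere in [13], whereas our upper bounds are proportional to $d^3$. We do not close this gap. The constants in (4) were chosen to simplify the proofs, and we have not tested the algorithm numerically.

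## 7 CONCLUSION

We have analyzed a single-sample variant of Gaussian IGO on adversarially changing Lipschitz objectives that are star-convex about a common zero. An exact divergence identity and a rescaling rule keep the ratio of the squared distance to the variance bounded over the whole run with high probability. Consequently, the number of values above $\varepsilon$ is at most cubic in $\ln(1/\varepsilon)$, up to factors polynomial in $d$ and $\ln(T/\delta)$. For $d\ge3$, no algorithm achieves a smaller exponent. For convex objectives within a known factor of a fixed function, the dependence on $\ln(1/\varepsilon)$ becomes linear.

Natural next questions are the optimal dependence on the dimension, the removal of the factors $\ln T$, and whether one run can satisfy (23) for all accuracies at once.
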